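# Recovering from Biased Data at Every Noise Level: Optimal Rates and Feature-Dependent Bias

Claude

*Autonomous unpublished manuscript*

## Abstract

Blum and Stangl proved that empirical risk minimization (ERM) under an Equal Opportunity constraint recovers the Bayes optimal classifier from biased data. Their theorem needs infinitely many samples, uniform label noise, and two inequalities linking the noise, the bias and the group sizes. Sharma and Deshpande extended it to Massart noise under the same inequalities.

We remove both inequalities by changing how the common true positive rate is chosen. The new rule handles any number of groups, unequal base rates and arbitrary VC classes. Under Massart or Tsybakov noise we determine the sample complexity of recovery for two groups up to logarithmic factors, including its dependence on all three bias parameters, and our rule attains it. Finally, in the original label model, we let the bias depend on the features and find the exact threshold at which recovery becomes impossible.

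---

A training set can misrepresent a demographic group by omitting some of its members, or by recording qualified members as unqualified. The main theorem of Stangl's thesis [Sta24, Chapter 2], first published as [BS20, Theorem 4.1], shows that a fairness constraint can undo both effects.

In that theorem the true labels are those of a classifier $h^*$, flipped with probability $\eta<1/2$, and $h^*$ accepts the same fraction $p$ of two groups. Group $A$ is reported faithfully. Group $B$ has mass $r$. Its positives and negatives are kept with probabilities $\beta_{POS}$ and $\beta_{NEG}$, and each kept positive is mislabeled with probability $\nu$. In the infinite sample limit, ERM subject to Equal Opportunity recovers $h^*$ when

$$
\begin{aligned}
(1-r)(1-2\eta)+r\big((1-\eta)\beta_{POS}(1-2\nu)-\eta\beta_{NEG}\big)&>0,\\
(1-r)(1-2\eta)+r\big((1-\eta)\beta_{NEG}-\eta\beta_{POS}(1-2\nu)\big)&>0.
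\end{aligned}\tag{1}
$$

These conditions are tight for that algorithm. They are also restrictive: unless $\beta_{POS}(1-2\nu)=\beta_{NEG}$, one of them fails once $\eta$ is close to $1/2$.

We ask whether recovery itself requires (1), how much data it takes, and what happens when the bias varies across the feature space. The last question is raised in [Sta24] for bias that depends on the distance to the decision boundary.

## 1 Summary of Results

**Recovery without (1).** Our main result, Theorem 1, concerns *Anchored Equal Opportunity*. This rule reads the target true positive rate off the unbiased group and imposes it on every group. It recovers $h^*$ for all $r<1$, all $\eta<1/2$ and all bias parameters. In the terminology of [Sta24] this is Strong-Recovery$(1,1/2)$, the largest possible range. The thesis obtains $(1/4,1/3)$ and $(1/3,1/4)$. The theorem extends to distributions with no noise margin, provided the optimal classifiers are unique and satisfy Equal Opportunity.

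**Optimal sample complexity.** Consider two groups with $r\le 1/2$, constant base rates, a class of VC dimension $d$, and Massart noise with margin $\gamma$. Up to logarithmic factors, excess error $\varepsilon$ takes

$$
\frac{d}{\gamma^2\varepsilon}+\frac{d}{r\,b\,\gamma\,\varepsilon}+\frac{1}{r\,a\,\varepsilon^2}
$$

samples, where $a$ and $b$ are explicit functions of the bias parameters. Theorem 1 gives the upper bound, and Theorem 2 proves the lower bound for every learner. Both extend to Tsybakov noise.

**Feature-dependent bias.** In the label model of [Sta24], Theorem 3 gives a sharp threshold on how much the bias may vary. For pure under-representation, recovery can be guaranteed exactly when $\beta_{NEG}(x)/\beta_{POS}(x)$ varies by a factor smaller than $(1-\eta)/\eta$. Below the threshold the error is $\tilde O(d/n)$ with $n$ samples, and no unbiased group is needed.

### 1.1 Related Work

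The closest work is by Sharma and Deshpande [SD24]. They prove that (1) is necessary for constrained ERM and that it remains sufficient under Massart noise. They also treat arbitrary distributions, either with a reject option or under a robustness assumption on the optimal classifier. These are population-level results, and they keep conditions on the bias parameters. Their robustness result permits hypothesis classes that couple the groups. We follow [BS20] in learning one classifier per group. Diana and Tolbert [DT23] give finite-sample bounds for under-representation in intersecting groups, using an extra unbiased sample from the affected groups.

Several of our tools come from the literature on noisy labels.

- The invariance of true positive rates under this bias is from [BS20, SD24].
- Accepting as few apparent negatives as possible at a given recall is a known approach to positive-unlabeled learning [LLYL02, BLS10].
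- The corrected risk in our analysis is an unbiased estimator in the style of [NDRT13].
- For positive-unlabeled data with *known* labeling probability, Coudray et al. [CKMP22] prove matching bounds that correspond to a special case of our middle term.
- Unknown noise rates can make the Bayes classifier unidentifiable [BM23].
- Our re-weighting rule adapts the idea of thresholding between the estimated extremes of a corrupted regression function [MvROW15, RK19]. Bounding variation on the odds scale follows sensitivity analysis [Ros02].

Our fast rates use standard localization [MN06]. One lower bound uses moment matching [LNS99, WY16] with Chebyshev nodes, as in [KV17].

## 2 Model

There are $k$ groups, and group $g$ has mass $r_g>0$. One of them, $A$, is known to be unbiased. The class $\mathcal H$ has VC dimension $d\ge1$ and contains the all-negative classifier $0$. We make the usual measurability assumptions. A randomized classifier is a function $f:\mathcal X\to[0,1]$, and $\operatorname{conv}(\mathcal H)$ denotes the finite mixtures of members of $\mathcal H$.

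### 2.1 True Label Generation

In group $g$, examples $(x,y)$ come from an arbitrary distribution with base rate $q_g=\mathbb E_g[y]\ge q>0$. Write

$$
\operatorname{err}_g(f)=q_g+\mathbb E_g[(1-2y)f(x)],\qquad \mathrm{TPR}_g(f)=\mathbb E_g[f(x)\mid y=1].
$$

Let $h_g^*$ minimize $\operatorname{err}_g$ over $\mathcal H$, and put

$$
\mathcal E_g(f)=\operatorname{err}_g(f)-\operatorname{err}_g(h_g^*),\qquad \Delta_g(h)=\Pr\nolimits_g[h(x)\ne h_g^*(x)].
$$

**Assumption 1.** The optimal classifiers satisfy Equal Opportunity [HPS16]: $\mathrm{TPR}_g(h_g^*)$ has the same value $\tau$ in every group.

For rates we use the following standard condition, with $\gamma,\kappa\in(0,1]$:

$$
\Delta_g(h)\le(\mathcal E_g(h)/\gamma)^\kappa\qquad\text{for all }g\text{ and all }h\in\mathcal H. \tag{2}
$$

Massart noise of level $\eta$ gives $\kappa=1$ and $\gamma=1-2\eta$. Tsybakov noise gives $\kappa<1$.

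We call the label model of [Sta24] *uniform noise*. It satisfies Assumption 1 and (2). Adding $0$ to $\mathcal H$ in that model does not change the optimum.

### 2.2 Biased Training Data

We draw $m$ independent examples, then filter and mislabel them as described above. Each group has its own unknown parameters $\beta_{POS},\beta_{NEG}\in(0,1]$ and $\nu\in[0,1)$. It is convenient to write

$$
a=\beta_{POS}(1-\nu),\qquad u=\beta_{POS}\,\nu,\qquad v=\beta_{NEG},\qquad b=\frac{av^2}{(u+v)(a+u+v)}.
$$

Thus a true positive is observed as positive with probability $a$ and as negative with probability $u$. A true negative is observed with probability $v$. Every triple with $a,v>0$, $u\ge0$, $a+u\le1$ and $v\le1$ can occur. Note that $b\le a\le1$. Group $A$ has $(a,u,v)=(1,0,1)$.

Let $\hat P_g(f)$ be $1/m$ times the sum of $f(x)$ over the observed positives of group $g$. Define $\hat N_g(f)$ in the same way for the observed negatives. Their expectations are

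$$
P_g(f)=r_ga_g\,\mathbb E_g[yf],\qquad N_g(f)=r_g\,\mathbb E_g[(u_gy+v_g(1-y))f]. \tag{3}
$$

We set $\widehat{\mathrm{TPR}}_g(f)=\hat P_g(f)/\hat P_g(1)$.

### 2.3 Alternative Bias Model: Feature-Dependent Bias

Consider one group with uniform noise, $0<\eta<1/2$ and $0<p<1$, and let $a,u,v$ be functions of $x$. The odds that an observed example at $x$ has a negative label are

$$
o(x)=\frac{u(x)}{a(x)}+\frac{v(x)}{a(x)}\cdot\frac{\Pr[y=0\mid x]}{\Pr[y=1\mid x]}.
$$

A constant bias produces two values: $o_1$ where $h^*=1$, and $o_0>o_1$ where $h^*=0$.

**Definition 1.** A feature-dependent bias has *spread* at most $\Gamma$ and *contrast* $K$ if there is a constant bias with $o_0/o_1=K$ such that

$$
o_{h^*(x)}\le o(x)\le\Gamma\,o_{h^*(x)}\qquad\text{for all }x.
$$

Within these limits the dependence on $x$ is arbitrary. If $\nu\equiv0$, we may take $K=((1-\eta)/\eta)^2$ and let $\Gamma$ be the ratio of the supremum of $\beta_{NEG}(x)/\beta_{POS}(x)$ to its infimum.

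### 2.4 Fairness Interventions

**Definition 2 (Anchored Equal Opportunity with tolerance $\varepsilon$).**

1. Run ERM on group $A$ to obtain $\hat h$. Set $t=\max\{0,\widehat{\mathrm{TPR}}_A(\hat h)-\varepsilon\}$.
2. For each group $g$, including $A$, output an $\hat f_g\in\operatorname{conv}(\mathcal H)$ that minimizes $\hat N_g(f)$ subject to $\widehat{\mathrm{TPR}}_g(f)=t$.

Step 2 is ERM subject to Equal Opportunity at level $t$. The rule needs no knowledge of the bias or the noise. If a step is undefined or infeasible, the output is arbitrary.

The second intervention treats each group separately. For this rule, $\hat P$ and $\hat N$ are normalized by the number $n$ of observed examples in the group.

**Definition 3 (Midpoint Re-Weighting with confidence $\delta$).** Let $\xi^2=(d\log(2n)+\log(2/\delta))/n$. Compute

$$
w_{\rm lo}=\min_{h\in\mathcal H}\frac{\hat N(h)+\xi}{\hat P(h)},\qquad
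w_{\rm hi}=\max_{h\in\mathcal H}\frac{\hat N(1-h)}{\hat P(1-h)+\xi},
$$

where division by zero gives $+\infty$. Give each positive example weight $\hat w=\sqrt{w_{\rm lo}w_{\rm hi}}$ and run ERM. That is, output a minimizer of $\hat N(h)-\hat w\hat P(h)$ over $\mathcal H$.

## 3 Recovery Behavior Across Bias Models

### 3.1 Constant Bias

By (3), a constant bias preserves true positive rates. Among classifiers with the same true positive rate, it also preserves their ranking by error. The only mistake that constrained ERM can make in the limit is therefore to choose the wrong common rate.

Condition (1) says that group $A$ outweighs group $B$ in this choice. For example, with $r=\eta=2/5$, $\beta_{POS}=1/10$, $\beta_{NEG}=1$ and $\nu=0$, the condition fails and constrained ERM rejects everyone. Anchoring prevents this by leaving the choice to group $A$.

Under general noise the learner must be told which group is unbiased. To see this, take distributions $D$ and $D'$ with the same class-conditional distributions but different Bayes classifiers. Under-representation can make either look like the other. For suitable group sizes, the same biased distribution then arises if both groups follow $D$ and the second is biased, or if both follow $D'$ and the first is biased.

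### 3.2 Feature-Dependent Bias

If $a(x)$ has different averages on the two sides of $h^*$, then $h^*$ violates Equal Opportunity on the biased distribution. Enforcing the constraint, anchored or not, then rules out $h^*$.

We use the observed odds instead. On a logarithmic scale they lie in two bands of width $\log\Gamma$, separated by a gap of $\log(K/\Gamma)$. When the gap is wider than the bands, the midpoint of any two values from different bands falls in the gap. This is the condition $\Gamma<\sqrt K$.

## 4 Main Results

**Theorem 1 (Main theorem).** *Suppose Assumption 1 holds. For all group masses and all constant bias parameters, Anchored Equal Opportunity has the following guarantees.*

*(i) Suppose $h_A^*$ is the unique optimum up to null sets. In the infinite sample limit with $\varepsilon=0$, we have $\mathcal E_g(\hat f_g)=0$ for every $g$. If $h_g^*$ is also unique, then $\hat f_g=h_g^*$ almost everywhere.*

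*(ii) Suppose that $\mathcal E_A(h)\to0$ implies $\Delta_A(h)\to0$ on $\mathcal H$, and let $\varepsilon\in(0,1)$. With probability tending to one as $m\to\infty$,*

$$
\mathcal E_g(\hat f_g)\le9\varepsilon\quad\text{and}\quad|\mathrm{TPR}_g(\hat f_g)-\tau|\le9\varepsilon/q\qquad\text{for every }g. \tag{4}
$$

*(iii) Suppose (2) holds, let $\varepsilon,\delta\in(0,1)$, and put $\ell=d\log(2m)+\log(2k/\delta)$. Then (4) holds with probability at least $1-\delta$ provided that, for every $g$,*

$$
m\ge C\left(\frac{\ell}{r_A\gamma^2(q\varepsilon)^{2/\kappa-1}}+\frac{\ell}{r_gb_g\gamma^\kappa\varepsilon^{2-\kappa}}+\frac{\log(2k/\delta)}{r_ga_gq\,\varepsilon^2}\right). \tag{5}
$$

*Here $C$ depends only on $\kappa$.*

The hypotheses on group $A$ in (i) and (ii) hold whenever $h_A^*$ is the Bayes classifier and $\Pr_A[y=1\mid x]\ne1/2$ almost surely. Indeed, for every $\mu>0$ we then have

$$
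\Delta_A(h)\le\Pr\nolimits_A\big[\,|2\Pr[y=1\mid x]-1|<\mu\,\big]+\mathcal E_A(h)/\mu.
$$

All three terms of (5) are necessary. Fix $r\le1/2$ and any bias parameters, with associated values $a,u,v,b$. Call a two-group instance *admissible* if:

- $r_B=r$ and both base rates equal $2/3$;
- the Bayes classifiers lie in $\mathcal H$, and Assumption 1 and (2) hold;
- group $B$ has a constant bias with $a_B\ge a/2$ and $b_B\ge b/32$.

**Theorem 2 (Lower bound).** *For each $\kappa\in(0,1]$ there is $c>0$ with the following property. Let $\mathcal H$ be any class of VC dimension $d\ge10$, and let $\gamma\le1/14$ and $0<\varepsilon\le c\gamma/\log d$. Suppose a learner, possibly randomized and improper, achieves $\mathcal E_B\le\varepsilon$ with probability at least $9/10$ on every admissible instance. Then*

$$
m\ge c\left(\frac{d/(\log d)^{2+2/\kappa}}{\gamma^2\varepsilon^{2/\kappa-1}}+\frac{d}{r\,b\,\gamma^\kappa\varepsilon^{2-\kappa}}+\frac1{r\,a\,\varepsilon^2}\right).
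$$

With the other parameters fixed, the optimal excess error is therefore $m^{-\min\{1/2,\ \kappa/(2-\kappa)\}}$ up to logarithms. The rate changes form at $\kappa=2/3$.

**Theorem 3 (Feature-dependent bias).** *In the setting of Section 2.3, suppose the bias has spread at most $\Gamma$ and contrast $K$.*

*(i) Let $\Gamma<\sqrt K$ and $a(x)\ge a_0>0$. With probability at least $1-\delta$, the output $\hat h$ of Midpoint Re-Weighting satisfies*

$$
\Delta(\hat h)\le C\,\frac{d\log(2n)+\log(2/\delta)}{n},
$$

*where $C$ depends only on $\eta,p,a_0,\Gamma,o_0,o_1$.*

*(ii) Let $\Gamma\ge\sqrt K$. There are two instances with these parameters, for threshold classifiers on three points, that have identical biased distributions. At any sample size, every learner has expected disagreement at least $\min\{p,1-p\}/4$ with $h^*$ on one of them. An unbiased group with the same $p$ and $\eta$ does not help.*

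The table summarizes when each intervention recovers $h^*$.

| Intervention | Uniform noise, constant bias | General noise, constant bias | Uniform noise, feature-dependent bias |
|---|---|---|---|
| Equal Opportunity ERM | Under (1) [BS20] | With conditions on the bias [SD24] | No |
| Anchored Equal Opportunity | Always | For every bias, at a near-optimal rate | No |
| Midpoint Re-Weighting | If $\eta>0$ and $0<p<1$ | Not claimed | If $\Gamma<\sqrt K$, which is best possible |

### 4.1 Proof of Main Theorem

We compare the algorithm with a corrected risk that uses the unknown bias parameters. We then control the sampling error of this risk and show that the level $t$ is accurate. We drop the subscript $g$ when the group is fixed.

Define the linear functional

$$
R(f)=\frac{N(f)}{rv}-\frac{(u+v)P(f)}{rav},
$$

and define $\hat R$ in the same way from $\hat N$ and $\hat P$.

**Lemma 1.** *We have $R(f)=\operatorname{err}(f)-q_g$ and $P(f)/P(1)=\mathrm{TPR}(f)$. Moreover, $\hat f_g$ minimizes $\hat R$ over the feasible set of Step 2.*

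*Proof.* By (3),

$$
R(f)=\tfrac uv\mathbb E[yf]+\mathbb E[(1-y)f]-\left(\tfrac uv+1\right)\mathbb E[yf]=\mathbb E[(1-2y)f].
$$

The second identity is immediate from (3). On the feasible set $\hat P$ is constant, so minimizing $\hat N$ minimizes $\hat R$. ∎

This proves part (i). In the limit, Step 1 gives $t=\tau$. Hence $h_g^*$ is feasible, and $\mathcal E_g(\hat f_g)=0$. Since $\mathcal E_g$ is affine and nonnegative on $\mathcal H$, every component of the mixture $\hat f_g$ is optimal.

For finite samples we use the relative deviation inequality of Vapnik and Chervonenkis, combined with Sauer's lemma [BBL05, Theorem 5.1].

**Fact 1.** *Let $\hat Q$ be the empirical measure of $m$ independent draws from $Q$, and let $\ell_0=d\log(2m)+\log(2/\delta)$. For any class of events of VC dimension at most $d$, with probability at least $1-\delta$, every event $S$ in the class satisfies*

$$
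|\hat Q(S)-Q(S)|\le C_0\left(\sqrt{Q(S)\ell_0/m}+\ell_0/m\right),
$$

*where $C_0$ is an absolute constant.*

Define

$$
\operatorname{Dev}(f)=\frac{|(\hat N-N)(f-h^*)|}{rv}+\frac{(u+v)\,|(\hat P-P)(f-h^*)|}{rav}.
$$

This quantity bounds both $|(\hat R-R)(f-h^*)|$ and $|(\hat P-P)(f-h^*)|/(ra)$. We use two kinds of good event:

- $E_g(s)$ is the event that $\operatorname{Dev}_g(f)\le(\mathcal E_g(f)+s)/2$ for all $f\in\operatorname{conv}(\mathcal H)$.
- $F_g$ is the event that $\frac12P_g(1)\le\hat P_g(1)\le2P_g(1)$ and $|\hat\tau_g-\tau|\le\varepsilon/4$, where $\hat\tau_g=\widehat{\mathrm{TPR}}_g(h_g^*)$.

**Lemma 2.** *Let $s\in(0,1]$. The probabilities of $E_g(s)$ and $F_g$ tend to one as $m\to\infty$. Moreover, for an absolute constant $C_1$:*

1. *Under (2), $E_g(s)$ fails with probability at most $\delta/(3k)$ if $m\ge C_1\ell/(rb\gamma^\kappa s^{2-\kappa})$.*
2. *$F_g$ fails with probability at most $\delta/(3k)$ if $m\ge C_1\log(2k/\delta)/(raq\varepsilon^2)$.*

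*Proof.* Consider the event that a draw is observed in group $g$ with a specified label and has $h(x)-h^*(x)=1$, and the same event with $-1$ in place of $1$. As $h$ varies, these form four classes of VC dimension at most $d$. Their probabilities are at most $ra\Delta(h)$ for the positive label and at most $r(u+v)\Delta(h)$ for the negative label. Observe that

$$
\frac1b=\frac{(u+v)^2}{av^2}+\frac{u+v}{v^2}\ge\frac{u+v}{av}+\frac1v.
$$

Put $\Lambda=\ell/(mrb)$. By Fact 1, with probability at least $1-\delta/(3k)$,

$$
\operatorname{Dev}(h)\le C_2\left(\sqrt{\Delta(h)\Lambda}+\Lambda\right)\qquad\text{for all }h\in\mathcal H,
$$

where $C_2$ is absolute. As $m\to\infty$, the right side tends to zero uniformly in $h$.

Under the hypotheses of item 1, we have $\Lambda\le\gamma^\kappa s^{2-\kappa}/C_1\le s/C_1$, and

$$
\sqrt{\Delta(h)\Lambda}\le\frac{\mathcal E(h)^{\kappa/2}s^{1-\kappa/2}}{\sqrt{C_1}}\le\frac{\mathcal E(h)+s}{\sqrt{C_1}}.
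$$

For large $C_1$ this gives the required inequality on $\mathcal H$. It extends to mixtures because $\operatorname{Dev}$ is convex and $\mathcal E$ is affine.

For $F_g$, the number of observed positives is binomial with mean $mraq_g$, so the Chernoff bound controls $\hat P_g(1)$. Given their number, the observed positives are independent draws from the true distribution conditioned on $y=1$. Hoeffding's inequality then controls $\hat\tau_g$. ∎

Choose $s_A\in(0,q\varepsilon/8]$ so that $\mathcal E_A(h)\le s_A$ implies $\Delta_A(h)\le q\varepsilon/8$. This is possible under the hypothesis of (ii). Under (2) we take $s_A=\gamma(q\varepsilon/8)^{1/\kappa}$.

**Lemma 3.** *If $E_A(s_A)$, $F_A$ and $F_g$ hold, then $\hat\tau_g-2\varepsilon\le t\le\hat\tau_g$.*

*Proof.* In group $A$, ERM minimizes $\hat R_A=(\hat N_A-\hat P_A)/r_A$. Therefore

$$
\mathcal E_A(\hat h)\le\operatorname{Dev}_A(\hat h)\le(\mathcal E_A(\hat h)+s_A)/2.
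$$

So both $\mathcal E_A(\hat h)$ and $\operatorname{Dev}_A(\hat h)$ are at most $s_A$. It follows that

$$
|\hat P_A(\hat h-h_A^*)|\le r_A\big(\Delta_A(\hat h)+s_A\big)\le r_Aq\varepsilon/4.
$$

Since $\hat P_A(1)\ge r_Aq/2$, we get $|\widehat{\mathrm{TPR}}_A(\hat h)-\hat\tau_A|\le\varepsilon/2$. Also $|\hat\tau_A-\hat\tau_g|\le\varepsilon/2$. Thus $\widehat{\mathrm{TPR}}_A(\hat h)-\varepsilon$ lies in $[\hat\tau_g-2\varepsilon,\hat\tau_g]$. Taking the maximum with zero preserves this, because $\hat\tau_g\ge0$. ∎

**Lemma 4.** *If $E_g(\varepsilon)$ and $F_g$ hold and $\hat\tau_g-2\varepsilon\le t\le\hat\tau_g$, then (4) holds for group $g$.*

*Proof.* Choose $\theta\in[0,1]$ with $\theta\hat\tau_g=t$. The mixture $f^\circ=\theta h^*$ of $h^*$ and $0$ is feasible. Since $\mathcal E(0)=\mathbb E[(2y-1)h^*]\le\tau$,

$$
\mathcal E(f^\circ)\le(1-\theta)\tau\le(1-\theta)\hat\tau_g+\varepsilon/4\le9\varepsilon/4.
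$$

Lemma 1 gives $\hat R(\hat f)\le\hat R(f^\circ)$. Hence

$$
\mathcal E(\hat f)-\mathcal E(f^\circ)\le\operatorname{Dev}(\hat f)+\operatorname{Dev}(f^\circ)\le\frac{\mathcal E(\hat f)+\mathcal E(f^\circ)}2+\varepsilon.
$$

Rearranging gives $\mathcal E(\hat f)\le3\mathcal E(f^\circ)+2\varepsilon\le9\varepsilon$.

It follows that $\operatorname{Dev}(\hat f)\le5\varepsilon$, and so

$$
|P(\hat f-h^*)|\le|\hat P(\hat f-h^*)|+5\varepsilon ra\le2\varepsilon\hat P(1)+5\varepsilon ra.
$$

Dividing by $P(1)=raq_g$ gives $|\mathrm{TPR}(\hat f)-\tau|\le4\varepsilon+5\varepsilon/q\le9\varepsilon/q$. ∎

Thus (4) holds on the intersection of $E_A(s_A)$, all the $E_g(\varepsilon)$ and all the $F_g$. Lemma 2 now gives (ii). For (iii), note that $b_A=1/2$ and $\gamma^\kappa s_A^{2-\kappa}=\gamma^2(q\varepsilon/8)^{2/\kappa-1}$. The three terms of (5) are then the requirements of Lemma 2 for these three kinds of event. A union bound over the $2k+1$ events completes the proof of Theorem 1. ∎

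**Remark (computation).** Step 2 takes $O(\log m)$ calls to a weighted ERM oracle per group, in the spirit of [ABDLW18]. The points $m(\hat P(h),\hat N(h))$ are integer points of $[0,m]^2$. The slopes of their lower convex hull lie in $[0,m]$ and differ by at least $m^{-2}$.

If $t=0$, output $0$. Otherwise bisect on $w\in[0,m+1]$, keeping one minimizer of $\hat N-w\hat P$ with empirical true positive rate below $t$ and one with rate at least $t$. Once the interval is shorter than $m^{-2}$, these two lie on a common hull edge. Their feasible mixture is optimal.

### 4.2 Proof of the Lower Bound

We give one construction for each term. All are supported on a set shattered by $\mathcal H$, and $\gtrsim$ hides constants depending only on $\kappa$.

We regard "discarded" as a possible outcome of a draw. If the outcome distributions of two instances have chi-square divergence $\chi^2$, then Pinsker's inequality bounds the total variation distance between their samples by $\sqrt{m\chi^2/2}$.

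The *margin* at $x$ is $|2\Pr[y=1\mid x]-1|$. Excess error over the Bayes classifier is the integral of $|f-h^*|$ times the margin.

**Lemma 5.** *Let $0<W\le1/2$. Suppose the margin is at least $2\gamma$ outside a set of mass at most $W$, and at least $\gamma(2W)^{1/\kappa-1}$ on that set. Then (2) holds.*

*Proof.* Every margin is at least $\gamma(2W)^{1/\kappa-1}$. If $\Delta(h)\le2W$, this gives $\mathcal E(h)\ge\gamma\Delta(h)^{1/\kappa}$. Otherwise at least half of the disagreement lies outside the set, and $\mathcal E(h)\ge\gamma\Delta(h)\ge\gamma\Delta(h)^{1/\kappa}$. ∎

The first construction shows that $b$ measures the information left by the bias, even when the bias is known.

**Lemma 6.** *A learner as in Theorem 2 needs $m\gtrsim d/(rb\gamma^\kappa\varepsilon^{2-\kappa})$.*

*Proof.* Give group $B$ the bias $(a,u,v)$. Let $J=\lfloor(d-1)/2\rfloor$, and define $W,w,\mu,\lambda$ by

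$$
(2W)^{1/\kappa}=\frac{32\varepsilon}{3\gamma},\qquad w=\frac W{4J},\qquad\mu=3\gamma(2W)^{1/\kappa-1},\qquad\lambda=\frac v{a+u+v}.
$$

Then $W\le1/2$, $\mu\le1/2$ and $Jw\mu=4\varepsilon$.

A point of sign $\sigma\in\{\pm1\}$ has true positive mass $w(1+\sigma\mu\lambda)$ and true negative mass $w(1-\sigma\mu(1-\lambda))$. These differ by $\sigma w\mu$, and the margin is at least $\mu/3$.

For each sign vector $(\sigma_1,\dots,\sigma_J)$, let group $B$ have points $x_j$ and $x_j'$ of signs $\sigma_j$ and $-\sigma_j$. Add one point with positive mass $2/3-W/2$ and negative mass $1/3-W/2$. Its margin is at least $1/3$, so Lemma 5 applies. The base rate is $2/3$, and the Bayes true positive rate does not depend on the signs. Let group $A$ be a fixed unbiased member of this family. All these instances are admissible.

Flipping one sign changes only one pair of points and leaves the discard probability unchanged. At each of these points, the probabilities of observing a positive and a negative are

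$$
rwa(1+\sigma\mu\lambda)\ge\frac{rwa}2,\qquad rw\big(u+v+\sigma\mu((u+v)\lambda-v)\big)\ge\frac{rw(u+v)}2.
$$

Neighboring instances therefore satisfy

$$
\chi^2\le16rw\mu^2\left(a\lambda^2+\frac{((u+v)\lambda-v)^2}{u+v}\right)=16rw\mu^2b.
$$

Given the learner's output $f$, estimate $\sigma_j$ by the sign of $f(x_j)-f(x_j')$. Each wrong sign contributes at least $w\mu=4\varepsilon/J$ to $\mathcal E_B(f)$. The expected number of wrong signs is therefore at most $J/4+J/10<3J/8$.

If all neighboring samples were within total variation $1/4$, each coordinate of a uniformly random sign vector would be estimated wrongly with probability at least $3/8$. This is Assouad's argument, and it gives a contradiction. Hence $m\gtrsim1/(rw\mu^2b)$. Finally,

$$
w\mu^2=4\varepsilon\mu/J\le128\gamma^\kappa\varepsilon^{2-\kappa}/J.\qquad∎
$$

The other two constructions use a pair of versions of group $B$ that produce the same data.

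**Lemma 7.** *Let $\omega=10\varepsilon\le1/60$ and $0<\pi\le1/20$. There are two choices of distribution and bias for group $B$, called World 0 and World 1, with these properties:*

1. *Both have base rate $2/3$, margins at least $1/7$, $a_B=a/2$ and $b_B\ge b/32$.*
2. *They produce the same outcome distribution.*
3. *Their Bayes true positive rates are $1-\pi-\omega$ and $1-\pi$, respectively.*
4. *No classifier has excess error at most $\varepsilon$ in both.*

*Proof.* We use three points $x_1,x_2,x_3$ and base rate $2/3$. In both worlds the true positives have distribution $Q_+$. In World $i$ the true negatives have distribution $Q_i$, where

$$
Q_+=(\pi,\ \omega,\ 1-\pi-\omega),\qquad Q_0=(9\pi,\ 3\omega,\ 1-9\pi-3\omega),\qquad Q_1=\tfrac14Q_0+\tfrac34Q_+.
$$

The bias is $(a/2,\ u/2+3v/16,\ v/8)$ in World 0 and $(a/2,\ u/2,\ v/2)$ in World 1. Both are valid. Both have $v_B\ge v/8$ and $u_B+v_B\le(u+v)/2$, so $b_B\ge b/32$.

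Within group $B$, in either world, the observed positives and negatives have the measures

$$
\frac a3Q_+\qquad\text{and}\qquad\Big(\frac u3+\frac v8\Big)Q_++\frac v{24}Q_0. \tag{6}
$$

The values of $\Pr[y=1\mid x]$ at $(x_1,x_2)$ are $(2/11,\,2/5)$ in World 0 and $(2/5,\,4/7)$ in World 1. At $x_3$ the value is at least $2/3$ in both. This proves items 1–3.

The point $x_2$ contributes excess error $f(x_2)\omega/3$ in World 0 and $(1-f(x_2))\omega/6$ in World 1. If both were at most $\varepsilon$, we would have $\omega\le9\varepsilon$. ∎

A successful learner distinguishes two admissible instances satisfying item 4, with error probability at most $1/10$ under each. Their samples must therefore be at total variation distance at least $4/5$. The same holds for mixtures of such instances.

**Lemma 8.** *A learner as in Theorem 2 needs $m\gtrsim1/(ra\varepsilon^2)$.*

*Proof.* If $\varepsilon(u+v)/v>1/160$, then $1/b\ge(u+v)^2/(av^2)\gtrsim1/(a\varepsilon^2)$, and Lemma 6 suffices.

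Otherwise take $\pi=1/20$, and let group $A$ be an unbiased copy of World 1. Modify World 0 by two moves:

- Move mass $\omega$ of $Q_+$ from $x_1$ to $x_3$.
- Move mass $(8u/v+3)\omega$ of $Q_0$ from $x_3$ to $x_1$.

The second move is possible because $(8u/v+3)\omega\le1/2\le Q_0(x_3)$. The moves increase the margins at $x_1$ and $x_3$ and leave $x_2$ unchanged. The Bayes true positive rate becomes $1-\pi$. So World 1 and the modified World 0 are both admissible with the same group $A$, and item 4 still holds.

By (6), the two moves cancel on the observed negatives. Only the observed positives differ, and

$$
\chi^2=\frac{ra\omega^2}3\left(\frac1\pi+\frac1{1-\pi-\omega}\right)\le8ra\omega^2.
$$

Total variation distance $4/5$ therefore requires $m\gtrsim1/(ra\varepsilon^2)$. ∎

The last construction shows that estimating the single number $\tau$ can be nearly as hard as learning $h_A^*$ to disagreement $\varepsilon$.

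**Lemma 9.** *A learner as in Theorem 2 needs $m\gtrsim d/\big((\log d)^{2+2/\kappa}\gamma^2\varepsilon^{2/\kappa-1}\big)$.*

*Proof.* Let $L$ be the least positive integer with $L\equiv1\pmod4$ and $L!\ge8d^2$. Then $L=O(\log d)$ and $9\le L\le d-1$. Put

$$
J=\Big\lfloor\frac{d-1}L\Big\rfloor,\qquad w=\frac{4\omega}{3J},\qquad W=JLw=\frac{40L\varepsilon}3,\qquad s=L\gamma(2W)^{1/\kappa-1}.
$$

For small enough $c$ we have $W\le1/2$ and $\omega L\le1/10$.

Suppose first that $s>1/2$. Then $\gamma\varepsilon^{1/\kappa-1}\gtrsim L^{-1/\kappa}$. Since $rb\le1$, Lemma 6 gives

$$
m\gtrsim\frac d{\gamma^\kappa\varepsilon^{2-\kappa}}=\frac{d\,(\gamma\varepsilon^{1/\kappa-1})^{2-\kappa}}{\gamma^2\varepsilon^{2/\kappa-1}}\gtrsim\frac{d\,L^{1-2/\kappa}}{\gamma^2\varepsilon^{2/\kappa-1}},
$$

which suffices. From now on assume $s\le1/2$.

*The nodes.* Let $t_j=\operatorname{Re}(z^j)$ for $0\le j<L$, where $z$ is a primitive $L$-th root of unity. Exactly $(L+1)/2$ of these numbers are positive. Each root makes an angle of at least $90^\circ/L$ with the imaginary axis, so $|t_j|\ge1/L$.

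Expanding $(z^j+z^{-j})^i$ shows that $\sum_jt_j^i=0$ for odd $i<L$. Thus the vectors $(t_j)$ and $(-t_j)$ have the same power sums of degree less than $L$. By Newton's identities, every symmetric polynomial of degree less than $L$ takes the same value on both.

Let $T$ be the sum of the positive $t_j$. It is also the sum of $|t_j|$ over the negative ones, so $T\le(L-1)/2$.

*Two families for group $A$.* Take $J$ blocks of $L$ points, each point having mass $w$. In each block, assign the numbers $t_j$ to the points by an independent uniformly random permutation. At a point assigned $t_j$, set

$$
\Pr[y=1\mid x]=\begin{cases}(1+st_j)/2&\text{in Family 1},\\(1-st_j)/2&\text{in Family 0}.\end{cases}
$$

Add one point with positive mass $2/3-W/2$ and negative mass $1/3-W/2$. The base rate is $2/3$. Margins in the blocks are at least $s/L$, so Lemma 5 gives (2).

In Family 1, for every choice of permutations, the Bayes classifier rejects the fraction

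$$
\pi:=\frac32\cdot\frac{Jw}2\Big(\frac{L-1}2-sT\Big)=\omega\Big(\frac{L-1}2-sT\Big)\in(0,1/20]
$$

of the positives. In Family 0 it rejects the fraction $\pi+\omega$. Pair Family $i$ with World $i$ of Lemma 7. Every resulting instance is admissible.

*The two mixtures are close.* Condition on the group of each draw, all outcomes in group $B$, all features in group $A$, and the labels at the extra point. These have the same law in both mixtures. The remaining labels are independent across blocks.

Suppose a block contains $n$ sampled points, and write their labels as $\sigma\in\{\pm1\}^n$. The probability of $\sigma$ in Family $i$ is

$$
2^{-n}\sum_{S\subseteq[n]}s^{|S|}M^i_S\prod_{l\in S}\sigma_l.
$$

Here $M_S^i$ is the expected product of the signed nodes assigned to the sample points indexed by $S$. It is a symmetric polynomial of degree $|S|$, evaluated at $(t_j)$ or at $(-t_j)$. Hence $M_S^0=M_S^1$ for $|S|<L$, and $|M_S^i|\le1$ for all $S$.

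By Cauchy–Schwarz and Parseval's identity, the total variation distance for this block is at most

$$
\Big(\sum_{l\ge L}\binom nls^{2l}\Big)^{1/2}.
$$

The count $n$ is binomial with mean at most $mLw$, so $\mathbb E\binom nl\le(mLw)^l/l!$. If $mLws^2\le1$, Jensen's inequality bounds the expected distance for one block by $\sqrt{2/L!}$. Summing over the blocks gives at most $d\sqrt{2/L!}\le1/2$, which is less than $4/5$.

Therefore $m>1/(Lws^2)$. Substituting the values of $w$ and $s$, and using $J\gtrsim d/L$, proves the lemma. ∎

Lemmas 6, 8 and 9 together prove Theorem 2. ∎

### 4.3 Verification that Midpoint Re-Weighting Reaches the Threshold

*Proof of Theorem 3(i).* Let $P$ and $N$ be the measures of positive and negative examples in the biased distribution, conditioned on being observed. Then

$$
dN=o\,dP,\qquad P(S)\ge a_0\eta\Pr[x\in S]\quad\text{for every }S. \tag{7}
$$

Constants below may depend on the parameters listed in the theorem. We may assume that $\xi$ is smaller than any such constant, since otherwise the claimed bound exceeds one for large $C$. We apply Fact 1, for both labels, to the sets $\{h=1\}$, $\{h=0\}$ and $\{h-h^*=\pm1\}$.

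Define $\rho>1$ by $\rho^2=\sqrt K/\Gamma$. Choose $\zeta\in(0,1)$ with $\theta:=(1+\zeta)/(1-\zeta)<\rho$. Fact 1 and the AM–GM inequality give

$$
|\hat Q(\phi)-Q(\phi)|\le\zeta Q(\phi)+e,\qquad e=O(\xi^2),
$$

for $Q\in\{P,N\}$, $\phi\in\{h,1-h\}$ and all $h\in\mathcal H$.

For small $\xi$ we have $\xi-e\ge e\max\{o_1,1/(\Gamma o_0)\}$. Since $o_1\le o\le\Gamma o_0$ everywhere, every $h$ satisfies

$$
\begin{aligned}
\hat N(h)+\xi&\ge(1-\zeta)o_1P(h)+o_1e\ge(o_1/\theta)\,\hat P(h),\\
\hat N(1-h)&\le(1+\zeta)\Gamma o_0P(1-h)+e\le\theta\Gamma o_0\,\big(\hat P(1-h)+\xi\big).
\end{aligned}
$$

Thus $w_{\rm lo}\ge o_1/\rho$ and $w_{\rm hi}\le\rho\Gamma o_0$.

For the opposite bounds, take $h=h^*$. By (7), both $P(h^*)$ and $P(1-h^*)$ are bounded below by positive constants. So for small $\xi$,

$$
w_{\rm lo}\le\frac{(1+\zeta)\Gamma o_1P(h^*)+e+\xi}{(1-\zeta)P(h^*)-e}\le\rho\Gamma o_1,\qquad
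w_{\rm hi}\ge\frac{(1-\zeta)o_0P(1-h^*)-e}{(1+\zeta)P(1-h^*)+e+\xi}\ge\frac{o_0}\rho.
$$

Taking geometric means and using $o_0=Ko_1$ gives

$$
\rho\Gamma o_1=\frac{\sqrt K\,o_1}{\rho}\le\hat w\le\rho\Gamma\sqrt K\,o_1=\frac{o_0}{\rho}.
$$

Hence there is a constant $c_1>0$ such that $o-\hat w\le-c_1$ where $h^*=1$, and $o-\hat w\ge c_1$ where $h^*=0$.

Let $Z=P(|\hat h-h^*|)$. The output satisfies $(\hat N-\hat w\hat P)(\hat h-h^*)\le0$. Using Fact 1, $N\le\Gamma o_0P$ and $\hat w\le o_0$, we obtain

$$
c_1Z\le(N-\hat wP)(\hat h-h^*)\le O\big(\xi\sqrt Z+\xi^2\big).
$$

So $Z=O(\xi^2)$, and (7) gives $\Delta(\hat h)=O(\xi^2)$. ∎

*Proof of Theorem 3(ii).* Let $(a,u,v)$ be a constant bias with contrast $K$, and let $G=\sqrt K\le\Gamma$. Define two instances on points $x_1,x_2,x_3$:

| Instance | Marginal | $h^*$ | Multiplier $M$ |
|---|---|---|---|
| I | $(p/2,\ p/2,\ 1-p)$ | $(1,1,0)$ | $(1,\ G,\ 1)$ |
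| II | $(p,\ (1-p)/2,\ (1-p)/2)$ | $(1,0,0)$ | $(1,\ 1/G,\ 1)$ |

In both, the noise rate is $\eta$ and $h^*$ accepts mass $p$. Set

$$
a(x_i)=\frac{c_2}{\Pr[x=x_i,\ y=1]},\qquad u(x)=a(x)M(x)\frac ua,\qquad v(x)=a(x)M(x)\frac va,
$$

where $c_2>0$ is small enough that both biases are valid.

Instance I has spread $G$ relative to $(a,u,v)$. Instance II has spread $G$ relative to $(a,u/G,v/G)$, which also has contrast $K$. In both instances each point has observed positive mass $c_2$. The observed odds are $(o_1,Go_1,o_0)$ in Instance I and $(o_1,o_0/G,o_0)$ in Instance II. These are equal because $o_0=G^2o_1$.

The data therefore have the same law, and this remains true if we add the same unbiased group to both instances. The learner's expected prediction at $x_2$ is the same in both, so it is wrong by at least $1/2$ in one of them. The mass of $x_2$ is at least $\min\{p,1-p\}/2$. ∎

## 5 Discussion

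The inequalities (1) come from letting the biased group influence the common true positive rate. Once that rate is taken from an unbiased group, the strength of a constant bias affects only the amount of data required.

Theorems 1 and 3 draw on different information. The first uses Equal Opportunity and allows general noise. The second uses uniform noise and allows feature-dependent bias. Exact recovery cannot survive both relaxations at once. In the modified World 0 of Lemma 8, multiplying $a(x)$ by factors $1+O(\varepsilon)$ makes the observed positives match those of World 1. Excess error of order $\varepsilon$ is then unavoidable at every sample size.

Some limits remain. Theorem 2 concerns two groups with constant base rates and general noise. We have not optimized the dependence on $q$, the logarithmic factors, or the constant in Theorem 3. Finally, Assumption 1 is a substantive claim about the true distribution. Lemma 7 shows that biased data alone cannot verify it, so it must be justified in each application.
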